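\documentclass[3p,preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\setlist[enumerate]{itemsep=2pt,parsep=0pt,partopsep=0pt}

\begin{document}
\begin{frontmatter}
\title{Packing and covering unicycles in the linear ordering problem with ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear ordering problem with ties (\texttt{LOPT}) generalizes the Kemeny problem for rankings with ties.
Kawashima and Sukegawa described its optimal solutions between the strongly connected components of an extended majority graph.
Within a component, the obstacles to following the majority are the unicycles, that is, the directed cycles that contain a one-way arc.
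We prove that unicycles have the Erd\H{o}s--P\'osa property: a directed graph with at most $k$ disjoint unicycles can be made unicycle-free by deleting $f(k)$ vertices.
This extends the theorem of Reed, Robertson, Seymour, and Thomas on directed cycles, and the recent polynomial bound for that theorem makes $f$ polynomial.
The proof shows that if every tie-breaking order leaves a graph with a feedback vertex set of size $b$, then $O(b^2\log^{14}(b+2))$ vertices meet all unicycles.
We derive an approximate min--max theorem for \texttt{LOPT} instances with integer weights in which no pair has exactly two best relations.
For these instances, the optimal loss is bounded by a polynomial in the number of Condorcet paradoxes that can be packed, independently of the number of candidates and the size of the weights.
Without the condition on pairs, no bound exists.
\end{abstract}
\end{frontmatter}

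\section{Introduction}

Pairwise majority decisions need not be consistent, so an aggregate ranking must sometimes overrule them.
The Kemeny rule~\cite{Kemeny1959} overrules them at the smallest total cost.
Each Condorcet paradox forces one decision to be overruled, and $k$ disjoint paradoxes force $k$ of them.
This paper asks whether a converse holds when ties are allowed: if there are few disjoint paradoxes, must every optimal ranking follow almost all majority decisions?

\subsection{Background}

The Kemeny problem is a special case of the linear ordering problem (\texttt{LOP}), in which the pairwise weights are arbitrary.
The criteria of Truchon~\cite{Truchon1998} and Ando et al.~\cite{Ando2022} say that optimal solutions follow the majority between distinct strongly connected components of a majority graph.
Yoo and Escobedo~\cite{YooEscobedo2021} obtained a criterion of this kind for the Kemeny problem with ties (\texttt{KPT}).
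Kawashima and Sukegawa~\cite{KS2026} strengthened it and extended it to the linear ordering problem with ties (\texttt{LOPT}).
They also treated the components in which a tie is a best relation for every pair.
These results leave open what happens in the other components, which contain all the conflicts.

For strict rankings, the conflicts are directed cycles, and our question is Younger's conjecture~\cite{Younger1973}.
Reed, Robertson, Seymour, and Thomas~\cite{RRST1996} proved it: the size of a minimum feedback set is bounded by a function of the number of disjoint directed cycles.
Campos et al.~\cite{Campos2026} recently gave a polynomial bound.

For rankings with ties, the graph formulation in~\cite{KS2026} represents a tie by two opposite arcs.
The conflicts are then the \emph{unicycles}, the directed cycles with at least one arc whose reverse is absent.
The theorem of Reed et al.\ does not answer the question here, because the disjoint cycles it provides may consist of ties only.
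One can view unicycles as directed cycles through a prescribed set of arcs, but the corresponding statement for that larger class is false~\cite{KKKK2013}.

\subsection{Our contributions}

We obtain three results.

\begin{enumerate}
\item
We compare a graph with its tie-breakings, in which all ties are oriented according to one strict ranking.
If each tie-breaking has a feedback vertex set of size $b$, then a single set of $O(b^2\log^{14}(b+2))$ vertices meets all unicycles.

\item
We deduce that unicycles have the Erd\H{o}s--P\'osa property, both for vertex-disjoint and for pair-disjoint packings.
By~\cite{Campos2026}, the bound is polynomial.
To our knowledge, no bound was known before.

\item
We prove an approximate min--max theorem for \texttt{LOPT} instances with integer weights in which no pair has exactly two best relations.
The optimal loss lies between the maximum size of a packing of paradoxes and a fixed polynomial in that size.
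If the condition on pairs is dropped, the loss can be arbitrarily large while only one paradox can be packed.
\end{enumerate}

The first result carries the main idea.
We pass to sparse subgraphs that support bounded circulations, and then reduce their ties to forests.
A nowhere-zero flow orients the ties of a forest in a way that preserves the connectivity of the graph.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and lists the known results that we use.
Section~\ref{sec:main} presents the theorems, a consequence for the Kemeny rule, and an example.
Section~\ref{sec:sparse} constructs the sparse subgraphs, and Section~\ref{sec:proofs} completes the proofs.
Sections~\ref{sec:related} and~\ref{sec:conclusion} cover related work and open questions.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base two.
Unless stated otherwise, directed graphs are finite and have no loops or parallel arcs, but may have opposite arcs.

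\subsection{The linear ordering problem with ties}

We follow the notation of~\cite{KS2026}.
A ranking with ties on a finite set $V$ is a surjection $\pi:V\to\{1,\dots,p\}$ for some $p$.
For each pair $\{u,v\}$ it \emph{selects} one of the three \emph{relations} $u\succ v$, $v\succ u$, and $u\sim v$, according to whether $\pi(u)$ is smaller than, larger than, or equal to $\pi(v)$.
An instance $\texttt{LOPT}(W)$ gives these relations the weights $w^\succ_{uv}$, $w^\succ_{vu}$, and $w^\sim_{uv}$, and asks for a ranking whose selected relations have maximum total weight.
Throughout this paper, all weights are integers.

The \texttt{KPT} is the case $w^\succ_{uv}=p_{uv}-p_{vu}$ and $w^\sim_{uv}=t_{uv}$.
Here each voter submits a ranking with ties, $p_{uv}$ voters rank $u$ above $v$, and $t_{uv}$ voters tie them.

The \emph{loss} $\lambda(R)$ of a relation $R$ is the largest of the three weights of its pair minus the weight of $R$.
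The loss of a ranking is the total loss of the relations it selects.
Optimal solutions are exactly the rankings of minimum loss, and we denote this minimum by $\delta(W)$.
We also write
\begin{align*}
a(u,v)\coloneqq\lambda(v\succ u),\qquad d(uv)\coloneqq\lambda(u\sim v).
\end{align*}
Thus $a(u,v)$ is the price of violating $\pi(u)\le\pi(v)$, and $d(uv)$ is the price of a tie.

\begin{definition}[Decisive instance]
An instance is \emph{decisive} if, for every pair, either exactly one of the three weights is maximum or all three are equal.
\end{definition}

This excludes precisely case (C4) of~\cite{KS2026}.
For a decisive instance, the \emph{extended majority graph} $H_W$ of~\cite{KS2026} has the single arc $(u,v)$ when $u\succ v$ is the unique best relation, both arcs when $u\sim v$ is the unique best relation, and no arc when the three weights are equal.
Consequently, $(u,v)$ is an arc of $H_W$ if and only if $a(u,v)\ge1$.
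Moreover, $d(uv)\ge1$ if and only if exactly one of $(u,v)$ and $(v,u)$ is an arc.

\subsection{Packing paradoxes}

\begin{definition}[Paradox]
A \emph{paradox} is a set of relations such that every ranking with ties selects at least one of them.
A \emph{packing} is a list of paradoxes, with repetitions allowed, in which each relation $R$ occurs at most $\lambda(R)$ times.
Let $\mu(W)$ be the maximum length of a packing.
\end{definition}

A ranking selects a relation from each member of a packing, so $\mu(W)\le\delta(W)$.
We use the following paradoxes.
If an arc set $Q$ contains directed paths from $u$ to $v$ and from $v$ to $u$, put
\begin{align}\label{eq:paradox}
P(uv,Q)\coloneqq\{u\sim v\}\cup\{y\succ x:(x,y)\in Q\}.
\end{align}
A ranking that selects no relation of the second set is nondecreasing along $Q$, and hence ties $u$ and $v$.

\subsection{Unicycles and tie-breaking}

Let $G$ be a directed graph.
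An arc is \emph{strict} if its reverse is absent, and a pair joined in both directions is a \emph{tie}.
The ties form an undirected graph on $V(G)$, the \emph{tie graph}.
A \emph{subgraph} is obtained by deleting vertices, strict arcs, and entire ties, so taking a subgraph never creates a strict arc.

A \emph{unicycle} is a directed cycle that contains a strict arc.
Every closed directed walk through a strict arc contains a unicycle.
Hence $G$ is unicycle-free if and only if no strongly connected component contains a strict arc.

A \emph{transversal} is a vertex set that meets all unicycles.
Let $\tau(G)$ be the minimum size of a transversal, and let $\nu(G)$ be the maximum number of vertex-disjoint unicycles.
Similarly, let $\tau'(G)$ be the minimum size of a set of pairs such that each unicycle uses an arc on one of them.
Let $\nu'(G)$ be the maximum number of unicycles no two of which use the same pair.
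If $G$ has no ties, then $\tau(G)$ is the minimum size of a feedback vertex set.

\begin{definition}[Tie-breaking]
Let $\rho$ be any strict ranking of $V(G)$.
The graph $G^\rho$ keeps every strict arc of $G$, and from each tie it keeps only the arc $(u,v)$ with $\rho(u)<\rho(v)$.
Define $\beta(G)\coloneqq\max_\rho\tau(G^\rho)$.
\end{definition}

\begin{observation}\label{obs:basic}
The following statements hold.
\begin{enumerate}
\item Every directed cycle of $G^\rho$ is a unicycle of $G$. Hence $\beta(G)\le\tau(G)$ and $\nu(G^\rho)\le\nu(G)$.
\item If $\tau(G)\ge1$, then $\beta(G)\ge1$.
\item If $G_1,\dots,G_m$ are vertex-disjoint subgraphs of $G$, then $\sum_i\beta(G_i)\le\beta(G)$.
\end{enumerate}
\end{observation}

The first statement holds because the oriented ties are acyclic.
For the second, rank the vertices of a unicycle in cyclic order, starting at the head of a strict arc.
For the third, concatenate rankings that attain the values $\beta(G_i)$.

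\subsection{Known results}

Let $f_0(k)$ be the supremum of the minimum size of a feedback vertex set, taken over all directed graphs with at most $k$ vertex-disjoint directed cycles.

\begin{proposition}\label{prop:younger}
The value $f_0(k)$ is finite for every $k$~\cite{RRST1996}.
It is bounded by a polynomial in $k$~\cite[Corollary~14.5]{Campos2026}.
\end{proposition}

\begin{proposition}[Seymour~\cite{Seymour1981}]\label{prop:sixflow}
Every orientation of a bridgeless undirected graph has an integer-valued function $g$ on its edges that satisfies flow conservation and $1\le|g(e)|\le5$ for every edge $e$.
\end{proposition}

The next result is needed only for Corollary~\ref{cor:kemeny}.

\begin{proposition}[Kawarabayashi et al.~\cite{KKKK2013}]\label{prop:half}
There is a function $f_1$ with the following property.
For every directed graph, vertex set $S$, and integer $k$, either there are $k$ directed cycles meeting $S$ with each vertex on at most two of them, or at most $f_1(k)$ vertices meet all directed cycles that meet $S$.
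\end{proposition}

We use three standard facts about the treewidth of undirected graphs~\cite{Bodlaender1998}.
\begin{enumerate}
\item[(T1)] If the vertices can be ordered so that at most $w$ edges leave each initial segment, then the treewidth is at most $w$.
\item[(T2)] The treewidth of a graph is the maximum treewidth of its blocks.
\item[(T3)] If the treewidth is at most $w$ and $T$ is a vertex set, then one can delete at most $w+1$ vertices so that every remaining component contains at most $|T|/2$ vertices of $T$.
\end{enumerate}

We also use the classical theorems on flows and bipartite matchings~\cite{Schrijver2003}.
A \emph{circulation} is a nonnegative function on the arcs that satisfies flow conservation.
Every circulation can be \emph{rounded} to an integral circulation by replacing each value with its floor or its ceiling.
For a circulation $\varphi$, we write $\varphi^+(U)$ for the total flow leaving a vertex set $U$, which equals the total flow entering $U$.
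For a pair $e$, we write $\varphi[e]$ for the total flow on its arcs.

\section{Main results}\label{sec:main}

The first theorem bounds the inconsistency of a graph with ties by that of its worst tie-breaking.
Its proof does not use Proposition~\ref{prop:younger}.

\begin{theorem}[Tie-breaking]\label{thm:tiebreak}
There is an absolute constant $C$ such that every directed graph $G$ satisfies
\begin{align*}
\beta(G)\le\tau(G)\le C\,\beta(G)^2\log^{14}(\beta(G)+2).
\end{align*}
If the tie graph of $G$ is a forest, then $\tau(G)\le C\,\beta(G)\log^{4}(\beta(G)+2)$.
\end{theorem}

Define the nondecreasing function
\begin{align*}
f(k)\coloneqq\left\lceil C\,f_0(k)^2\log^{14}(f_0(k)+2)\right\rceil .
\end{align*}
By Proposition~\ref{prop:younger}, $f$ is bounded by a polynomial.

\begin{theorem}[Erd\H{o}s--P\'osa property of unicycles]\label{thm:ep}
Every directed graph $G$ satisfies
\begin{align*}
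\tau(G)\le f(\nu(G))\qquad\text{and}\qquad\tau'(G)\le f(\nu'(G)).
\end{align*}
\end{theorem}

For graphs without ties, this is the Erd\H{o}s--P\'osa property of directed cycles.
The next theorem incorporates the weights.
It does not follow by duplicating arcs, because the two ways of overruling a pair can have very different prices.

\begin{theorem}[Approximate min--max relation]\label{thm:duality}
Let $\texttt{LOPT}(W)$ be a decisive instance with integer weights, and let $k=\mu(W)+1$. Then
\begin{align*}
\mu(W)\le\delta(W)\le17\,k\,(f(k)+k)^3 .
\end{align*}
In particular, every optimal solution selects a best relation on all but at most $17k(f(k)+k)^3$ pairs.
\end{theorem}

The assumption of decisiveness cannot be omitted.

\begin{theorem}\label{thm:failure}
For every integer $r\ge1$, there is an instance $\texttt{LOPT}(W)$ with weights in $\{0,1\}$ such that $\mu(W)=1$ and $\delta(W)\ge r$.
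\end{theorem}

For the Kemeny rule, a parity argument removes the assumption.

\begin{corollary}\label{cor:kemeny}
There is a function $F$ such that $\delta(W)\le F(\mu(W))$ for every \texttt{KPT} instance, whatever the numbers of voters and candidates.
For instances with an odd number of voters, $F$ can be taken to be a polynomial.
\end{corollary}

\begin{proof}
With $N$ voters, we have $w^\succ_{uv}-w^\sim_{uv}=2p_{uv}-N$.
Suppose that $N$ is odd.
Then the tie weight differs from both strict weights.
If the two strict weights are equal, then both are zero and the tie weight is positive.
The instance is therefore decisive, and Theorem~\ref{thm:duality} applies.

Suppose that $N$ is even, so that all losses are even.
If $d(uv)>0$ and $u\succ v$ is a best relation, then $w^\succ_{vu}\le0\le w^\sim_{uv}$, which gives $a(u,v)\ge d(uv)$.
Form a multigraph with $a(u,v)/2$ copies of each arc $(u,v)$.
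In the situation just described, call $d(uv)/2$ of these copies special.
Apply Proposition~\ref{prop:half} with $k=\mu(W)+1$ to the line digraph, with the special arcs as $S$.
The first alternative would give a packing of $k$ paradoxes of the form~\eqref{eq:paradox}.
Hence at most $f_1(k)$ arcs meet all directed cycles through special arcs.
Delete them and rank the strongly connected components in topological order.
The loss on each pair is at most twice the number of its deleted arcs, so $\delta(W)\le2f_1(k)$.
\end{proof}

\begin{example}
Let $V=\{x_1,x_2,x_3,z\}$.
Give weight one to $x_i\succ x_j$ for $i<j$ and to $z\sim x_i$ for each $i$.
Give weight zero to all other relations.
The graph $H_W$ is strongly connected and contains strict arcs, so the criteria of~\cite{KS2026} fix no relation.
The unicycles
\begin{align*}
C_1=(x_1,x_2,z,x_1)\quad\text{and}\quad C_2=(x_2,x_3,z,x_2)
\end{align*}
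give the packing $P(x_1x_2,C_1)$, $P(x_2x_3,C_2)$.
This certifies that the ranking $x_1\sim z\succ x_2\succ x_3$, whose loss is two, is optimal.

If $\rho$ puts $z$ first, then $H_W^\rho$ is acyclic.
If $\rho$ is the order $x_3,x_2,z,x_1$, then $H_W^\rho$ contains $C_1$.
A single tie-breaking can thus hide every conflict, which is why $\beta$ is defined as a maximum.
\end{example}

\section{Graph sparsification}\label{sec:sparse}

In this section, $\ell\ge2$ is an integer, $c\coloneqq21\ell^2$, and $G$ is a directed graph with $1\le\tau(G)\le2^\ell$.
We find disjoint subgraphs of degree at most $2c$ that account for a large part of $\tau(G)$.

\subsection{Routing between the vertices of a minimum transversal}

\begin{lemma}\label{lem:decompose}
There are vertex-disjoint induced subgraphs $G_1,\dots,G_m$ of $G$, each containing a unicycle, such that $\sum_i\tau(G_i)\ge\tau(G)/2$ and the following holds.
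If $T$ is a minimum transversal of $G_i$ and $A,B\subseteq T$ are disjoint sets of equal size, then $G_i$ has $|A|$ directed paths that link $A$ bijectively to $B$, with each vertex on at most $2\ell$ of them.
\end{lemma}

\begin{proof}
Put $\varepsilon=1/\ell$.
Among all families of vertex-disjoint induced subgraphs that contain unicycles, choose one that maximizes $\sum_i\tau(G_i)^{1-\varepsilon}$.
Comparison with the family $\{G\}$ gives
$\sum_i\tau(G_i)\ge\tau(G)^{1-\varepsilon}\ge\tau(G)/2$.

Fix $J=G_i$ and a minimum transversal $T$ of $J$.
Let $A',B'\subseteq T$, put $s=\min\{|A'|,|B'|\}$, and let $X$ be a vertex set that meets all directed paths from $A'$ to $B'$ in $J$.
We show that
\begin{align}\label{eq:separator}
2\ell|X|\ge s.
\end{align}
Suppose that $x\coloneqq|X|<\varepsilon s/2$.
Let $L$ be the set of vertices reachable from $A'\setminus X$ in $J-X$, and let $L'=V(J)\setminus(L\cup X)$.
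Every directed cycle of $J-X$ lies in $L$ or in $L'$.
With $p=\tau(J[L])$ and $p'=\tau(J[L'])$, we thus have $\tau(J)\le p+p'+x$.

A transversal of $J[L]$, together with $X$ and $T\cap L'$, is a transversal of $J$.
Since $T$ is minimum and $A'\subseteq T\setminus L'$, it follows that $p\ge s-x>3s/4$.
In the same way, $B'\subseteq T\setminus L$ gives $p'>3s/4$.
By symmetry, assume $p\le p'$, and put $n=p+p'$.
Since $2^\varepsilon-1\ge2\varepsilon/3$, we have $(2^\varepsilon-1)p>\varepsilon s/2>x$. Therefore
\begin{align*}
p^{1-\varepsilon}+(p')^{1-\varepsilon}
\ge(2^\varepsilon p+p')\,n^{-\varepsilon}
>(n+x)\,n^{-\varepsilon}
\ge\tau(J)^{1-\varepsilon}.
\end{align*}
Replacing $J$ with $J[L]$ and $J[L']$ improves the family.
This contradiction proves~\eqref{eq:separator}.

Now give every vertex of $J$ capacity $2\ell$.
Join a source to $A$, and $B$ to a sink, by arcs of capacity one.
A finite cut consists of the source arcs of $A\setminus A'$, the sink arcs of $B\setminus B'$, and a vertex set $X$ that separates $A'$ from $B'$, for some $A'\subseteq A$ and $B'\subseteq B$.
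By~\eqref{eq:separator}, its capacity is at least $(|A|-s)+s=|A|$.
An integral maximum flow gives the required paths.
\end{proof}

The paths in Lemma~\ref{lem:decompose} may consist of ties only.
The next lemma supplies strict arcs.

\begin{lemma}\label{lem:walks}
Let $T$ be a minimum transversal of a directed graph $J$.
There are $|T|$ directed walks, each containing a strict arc, such that every vertex of $T$ starts exactly one walk and ends exactly one walk.
In total, they enter each vertex at most twice.
\end{lemma}

\begin{proof}
Take two disjoint copies $J'$ and $J''$ of $J$, and add the arc $(u',v'')$ for every strict arc $(u,v)$ of $J$.
Consider a set of fewer than $|T|$ vertices of this graph.
Its projection to $J$ misses some unicycle.
That unicycle contains a vertex $x\in T$, and it lifts to a path from $x'$ to $x''$ that avoids the set.
By Menger's theorem, there are $|T|$ vertex-disjoint paths from $T'$ to $T''$.
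Their projections are the required walks.
\end{proof}

\subsection{Cores}

Given a nonempty vertex set $T$, call a set $U$ \emph{balanced} if $|T|/4\le|U\cap T|\le3|T|/4$.
If $T$ is covered by a sequence of disjoint sets, each containing at most $|T|/2$ vertices of $T$, then the union of some initial part of the sequence is balanced.

\begin{definition}[Core]
A \emph{core} is a triple $(K,T,\varphi)$, where $K$ is a directed graph, $T\subseteq V(K)$ is nonempty, and $\varphi$ is an integral circulation on $K$ with the following properties.
\begin{enumerate}
\item[(K1)] At most $c$ units of flow enter each vertex, and $\varphi[e]\ge1$ for each adjacent pair $e$.
\item[(K2)] If $U\subseteq V(K)$ is balanced, then $\varphi^+(U)\ge|T|/32$.
\item[(K3)] If no strict arc has both ends in $U$, then $\varphi^+(U)\ge|U\cap T|$.
\end{enumerate}
\end{definition}

By (K1), each vertex of $K$ has at most $2c$ neighbors.
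To obtain (K2), we use the cut-matching game~\cite{KRV2009} with the entropy analysis of Khandekar et al.~\cite{KKOV2007}.
The version we need is proved in \ref{app:game}.

\begin{lemma}\label{lem:game}
Let $T$ be a set of size $t$, where $1\le t\le2^\ell$.
Let $M_1,\dots,M_r$ be matchings on $T$, and let $U_1,\dots,U_r\subseteq T$.
Suppose that each $M_j$ has at least $t/4$ edges, all of which cross $U_j$.
Suppose also that $M_1,\dots,M_{j-1}$ have at most $t/16$ edges crossing $U_j$, counted with multiplicity.
Then $r\le5\ell$.
\end{lemma}

\begin{lemma}\label{lem:cores}
There are cores $(K_i,T_i,\varphi_i)$, $1\le i\le m$, such that the $K_i$ are vertex-disjoint subgraphs of $G$ and $\sum_i|T_i|\ge\tau(G)/2$.
\end{lemma}

\begin{proof}
We construct one core in each graph $G_i$ of Lemma~\ref{lem:decompose}.
Let $T$ be a minimum transversal of $G_i$, and put $t=|T|$.
Initially, let $\varphi$ be the sum of the walks from Lemma~\ref{lem:walks}.
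This is a circulation.
It satisfies (K3), because each walk starting in such a set $U$ must leave $U$.

Start with no matchings, and repeat the following step while some balanced set $U\subseteq T$ is crossed by at most $t/16$ matching edges.
Choose $A\subseteq U$ and $B\subseteq T\setminus U$ of size $\lceil t/4\rceil$.
Use Lemma~\ref{lem:decompose} to link $A$ to $B$ and to link $B$ to $A$, and add both families of paths to $\varphi$.
Record the matching formed by the ends of the paths in the first family.

The function $\varphi$ remains a circulation.
By Lemma~\ref{lem:game}, the process stops after at most $5\ell$ steps, so at most $2+5\ell\cdot4\ell\le c$ units enter each vertex.
At the end, every balanced set $U\subseteq V(G_i)$ separates the ends of more than $t/16$ of the added paths.
Thus $2\varphi^+(U)\ge t/16$, which is (K2).
Let $K_i$ be the spanning subgraph of $G_i$ formed by the pairs $e$ with $\varphi[e]\ge1$.
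\end{proof}

\begin{lemma}\label{lem:coretau}
Every core $(K,T,\varphi)$ satisfies $|T|\le32c\,\tau(K)$.
\end{lemma}

\begin{proof}
Let $X$ be a minimum transversal of $K$.
List the vertices of $X$ as singletons, followed by the strongly connected components of $K-X$ in topological order.
If $U$ is the union of an initial part of this list, then every arc entering $U$ has its head in $X$.
Hence $\varphi^+(U)\le c|X|$.
If some such $U$ is balanced, then (K2) gives the assertion.

Otherwise, some member $L$ of the list contains more than half of $T$.
No strict arc has both ends in $L$.
An arc leaving $L$ either has its head in $X$ or leaves the initial part that ends with $L$.
Now (K3) gives $|T|/2\le\varphi^+(L)\le2c|X|$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:tiebreak}}

The lower bound is part of Observation~\ref{obs:basic}.
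For the upper bounds, assume $\tau(G)\ge1$, and set $\ell=\max\{2,\lceil\log\tau(G)\rceil\}$ and $c=21\ell^2$.
The proof rests on two claims about a core $(K,T,\varphi)$.

\begin{claim}\label{claim:orient}
If the tie graph of $K$ is a forest, then $|T|\le736\,c^2\beta(K)$.
\end{claim}

\begin{claim}\label{claim:forest}
Let $s$ be an integer such that $\tau(J)\le s$ for every subgraph $J$ of $K$ whose tie graph is a forest.
Then $\tau(K)\le3c^2s^2$.
\end{claim}

We first derive the theorem.
Let $J$ be a subgraph of $G$ whose tie graph is a forest. Then
\begin{align}\label{eq:forest}
\tau(J)\le1472\,c^2\beta(J).
\end{align}
This is trivial if $\tau(J)=0$.
Otherwise, apply Lemma~\ref{lem:cores} to $J$, apply Claim~\ref{claim:orient} to each core, and sum using Observation~\ref{obs:basic}.

Next, apply Lemma~\ref{lem:cores} to $G$.
By~\eqref{eq:forest}, Claim~\ref{claim:forest} applies to $K_i$ with $s=1472c^2\beta(K_i)$.
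Together with Lemma~\ref{lem:coretau} and Observation~\ref{obs:basic}, this gives
\begin{align*}
\tau(G)\le64c\sum_i\tau(K_i)
\le192\cdot1472^2\,c^7\sum_i\beta(K_i)^2
=O\bigl(\ell^{14}\beta(G)^2\bigr).
\end{align*}
Since $\ell^{14}=O(\sqrt{\tau(G)})$, we obtain $\tau(G)=O(\beta(G)^4)$ and hence $\ell=O(\log(\beta(G)+2))$.
Substituting this into the last display proves the general bound.
Substituting it into~\eqref{eq:forest} with $J=G$ proves the bound for forests.

\begin{proof}[Proof of Claim~\ref{claim:orient}]
Put $b=\beta(K)$.
Lemma~\ref{lem:coretau} and Observation~\ref{obs:basic} give $b\ge1$, so we may assume $|T|\ge2$.
Let $\overline K$ be the undirected graph with one edge for each adjacent pair of $K$.
Give it a reference orientation that agrees with the strict arcs, and let $\overline\varphi(e)$ be the net flow of $\varphi$ along the edge $e$.
Apply Proposition~\ref{prop:sixflow} to $\overline K$ with its bridges removed, and extend the resulting function $g$ by zero on the bridges.
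Define
\begin{align*}
h\coloneqq6\overline\varphi+g.
\end{align*}
The function $h$ satisfies flow conservation.
It is positive on strict arcs, since $\overline\varphi\ge1$ there.
It is nonzero on every edge that is not a bridge, since its value there is not divisible by six.
At each vertex, the sum of $|h|$ over the incident edges is at most $6\cdot2c+5\cdot2c=22c$.

Orient each tie in the direction in which $h$ flows, and orient it arbitrarily if $h$ vanishes on it.
Since the ties form a forest, their orientation is acyclic.
The resulting graph is therefore $K^\rho$ for some strict ranking $\rho$.
On $K^\rho$, the function $|h|$ is an integral circulation with at most $11c$ units entering each vertex.

Let $X$ be a feedback vertex set of $K^\rho$ with $|X|\le b$.
Order the vertices by listing $X$ first and then the others in topological order.
Every arc entering an initial segment has its head in $X$.
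Thus at most $11cb$ units of $|h|$ enter the segment, and the same amount leaves it.
It follows that at most $22cb$ edges of $\overline K$ other than bridges leave the segment.
By (T1) and (T2), the treewidth of $\overline K$ is at most $22cb$.

By (T3), there is a set $S$ with $|S|\le23cb$ such that each component of $\overline K-S$ contains at most half of $T$.
Some union $U$ of these components and of single vertices of $S$ is balanced.
An arc of $K$ leaving $U$ has its tail in $S\cap U$ or its head in $S\setminus U$.
By (K1) and (K2),
\begin{align*}
|T|/32\le\varphi^+(U)\le c|S|\le23c^2b. &\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:forest}]
Regard $\varphi$ as a square matrix, and add nonnegative diagonal entries so that all row and column sums equal $c$.
By K\H{o}nig's theorem, the result is a sum of $c$ permutation matrices.
The nontrivial cycles of the $j$th permutation are vertex-disjoint directed cycles of $K$.
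Let $\mathcal C_j$ consist of those that are unicycles.
By (K1), every strict arc lies on a cycle of some $\mathcal C_j$.

The ties used by $\mathcal C_j$ form vertex-disjoint paths.
Extend them to a spanning forest $F_j$ of the tie graph with the same components as the tie graph.
Let $J_j$ be the subgraph of $K$ consisting of $F_j$ and all strict arcs.
Choose a transversal $X_j$ of $J_j$ with $|X_j|\le s$.

Let $Y$ be the union of the components of the tie graph that meet $X_1$.
Let $Z$ be the set of vertices of $Y$ that are heads of strict arcs.
We show that $Z$ is a transversal of $K$, and then bound its size.

Suppose that a unicycle of $K$ avoids $Y$.
Replace each of its ties with the path of $F_1$ between the same ends.
These paths also avoid $Y$, so we obtain a closed walk through a strict arc in $J_1-X_1$, a contradiction.
Hence every unicycle meets $Y$.
Follow it backward from a vertex of $Y$ to the head of the first strict arc encountered.
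Only ties are traversed before reaching this head, so the head belongs to $Z$.
Thus $Z$ is a transversal.

Let $Z_j\subseteq Z$ consist of the vertices that a cycle of $\mathcal C_j$ enters by a strict arc.
Then $Z=\bigcup_jZ_j$.
The set $X_j$ meets every cycle of $\mathcal C_j$, so deleting it breaks these cycles into at most $s$ directed paths.
The forest $F_j[Y]$ has at most $s$ components and maximum degree at most $2c$.
Deleting $X_j$ therefore breaks it into at most $s+s(2c-1)=2cs$ trees.

Each vertex of $Z_j\setminus X_j$ lies on one of these paths and in one of these trees.
Suppose that two such vertices $u$ and $v$ share both the path and the tree, with $u$ before $v$ on the path.
The subpath from $u$ to $v$ ends with a strict arc.
Returning from $v$ to $u$ through the tree gives a closed walk through a strict arc in $J_j-X_j$, a contradiction.
Therefore $|Z_j|\le s+s\cdot2cs\le3cs^2$, and $\tau(K)\le|Z|\le3c^2s^2$.
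\end{proof}

\subsection{Proof of Theorem~\ref{thm:ep}}

By Observation~\ref{obs:basic}, every tie-breaking $G^\rho$ has at most $\nu(G)$ vertex-disjoint directed cycles.
Hence $\beta(G)\le f_0(\nu(G))$, and Theorem~\ref{thm:tiebreak} gives $\tau(G)\le f(\nu(G))$.

For the second inequality, let $N$ exceed the number of adjacent pairs of $G$.
Construct a graph $\widehat G$ with $N$ copies of every vertex of $G$ and one vertex $z_e$ for every adjacent pair $e$.
If $e=\{u,v\}$ is a tie, join $z_e$ by ties to all copies of $u$ and of $v$.
If $e$ carries the strict arc $(u,v)$, add strict arcs from all copies of $u$ to $z_e$, and from $z_e$ to all copies of $v$.

A unicycle of $\widehat G$ projects to a closed walk of $G$ through a strict arc, once steps between two copies of the same vertex are omitted.
This walk uses a pair $e$ only if the unicycle contains $z_e$.
Hence $\nu(\widehat G)\le\nu'(G)$.

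The vertices $z_e$ form a transversal of $\widehat G$ of size less than $N$.
A minimum transversal therefore misses at least one copy of every vertex.
Lifting each unicycle of $G$ to these copies shows that the pairs $e$ with $z_e$ in the transversal meet all unicycles of $G$.
Consequently, $\tau'(G)\le\tau(\widehat G)\le f(\nu(\widehat G))\le f(\nu'(G))$. \qed

\subsection{Proof of Theorem~\ref{thm:duality}}

Write $H=H_W$ and $q=f(k)+k$.
In this subsection, the words strict and tie always refer to $H$.
We regard $a$ as a capacity function, and call a circulation \emph{feasible} if it does not exceed $a$.
Recall that there is no packing of $k$ paradoxes.
We use two claims.

\begin{claim}\label{claim:cut}
There are a set $X$ of at most $q$ pairs and an arc set $Z$ with $a(Z)\le2kq^2$ such that every strict arc on a directed cycle of $H-Z$ belongs to a pair of $X$.
\end{claim}

\begin{claim}\label{claim:pair}
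Let $X$ and $Z$ be as in Claim~\ref{claim:cut}, and let $d(uv)\ge k$.
Then there is an arc set $Z_{uv}$ with $a(Z_{uv})\le5q$ such that $u$ and $v$ lie in distinct strongly connected components of $H-Z-Z_{uv}$.
\end{claim}

To derive the theorem, let $\mathcal P$ be the set of pairs that belong to $X$ or carry an arc of $Z$.
Since $a\ge1$ on arcs, we have $|\mathcal P|\le q+2kq^2\le3kq^2$.
Delete from $H$ the set $Z$, and the sets $Z_{uv}$ for all $\{u,v\}\in\mathcal P$ with $d(uv)\ge k$.
Let $\pi$ rank the strongly connected components of the remaining graph in topological order.

If $\pi$ selects $y\succ x$ and $a(x,y)>0$, then the arc $(x,y)$ was deleted.
If $\pi$ selects $u\sim v$ and $d(uv)>0$, then the strict arc on this pair belongs to $Z$ or lies on a directed cycle of $H-Z$.
In either case $\{u,v\}\in\mathcal P$, and then $d(uv)<k\le5q$ by construction.
Thus each pair of $\mathcal P$ accounts for a loss of at most $5q$, either through $Z_{uv}$ or through a tie.
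We conclude that
\begin{align*}
\delta(W)\le2kq^2+5q\cdot3kq^2\le17kq^3 .
\end{align*}
The last assertion of the theorem follows because every relation that is not best has loss at least one.

\begin{proof}[Proof of Claim~\ref{claim:cut}]
Decompose an integral feasible circulation into a list of directed cycles.
We use the following fact repeatedly.
\begin{enumerate}
\item[($*$)] One cannot choose $k$ members of the list and one strict arc on each so that the chosen arcs are distinct.
\end{enumerate}
Otherwise, the paradoxes~\eqref{eq:paradox} defined by these arcs and cycles would form a packing, since $d\ge1$ on the pair of every strict arc.

The sum of pair-disjoint unicycles is feasible, so ($*$) gives $\nu'(H)<k$.
By Theorem~\ref{thm:ep}, a set $X_0$ of at most $f(k)$ pairs meets all unicycles.

Call a strict arc \emph{heavy} if some feasible circulation sends at least $k^2$ units through it.
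Suppose that there are $k$ heavy arcs.
Averaging their circulations and rounding gives an integral feasible circulation with at least $k$ units on each of them.
Each of these arcs then lies on at least $k$ members of the list, and a greedy choice contradicts ($*$).
Let $X$ consist of $X_0$ and the pairs of the heavy arcs.
Then $|X|\le q$.

Let $H'$ be the unicycle-free subgraph obtained by deleting the arcs on the pairs of $X$.
Mark the strongly connected components of $H'$ that contain an end of a pair of $X$.
At most $2q$ components are marked.
Let $S$ be the set of strict arcs of $H'$ whose tails lie in marked components.
Every arc of $S$ leaves the component of its tail.

Consider a unicycle of $H$.
Removing its arcs on pairs of $X$ breaks it into at most $q$ paths of $H'$, each starting in a marked component.
Each path leaves a component at most once, so the unicycle contains at most $2q^2$ arcs of $S$.
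If one of the paths contains a strict arc, then its first strict arc is preceded only by ties and so belongs to $S$.
It is therefore enough to find a set $Z$ that meets all directed cycles through $S$.

Let $\varphi$ be a feasible circulation that maximizes the total flow $\varphi(S)$ on $S$.
We may take $\varphi$ to be integral.
Form the bipartite incidence graph between the members of its list of cycles and the arcs of $S$.
This graph has $\varphi(S)$ edges.
Since no arc of $S$ is heavy, its maximum degree is at most $\max\{2q^2,k^2\}=2q^2$.
By K\H{o}nig's theorem, it has a matching of size at least $\varphi(S)/(2q^2)$.
Now ($*$) gives $\varphi(S)\le2kq^2$.

By linear programming duality and total unimodularity, there are a nonnegative integral function $z$ on the arcs and a function $p$ on the vertices such that
\begin{align*}
\sum_{(x,y)}a(x,y)z(x,y)=\varphi(S),
\qquad
z(x,y)+p(y)-p(x)\ge\mathbf 1[(x,y)\in S]\quad\text{for every arc }(x,y).
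\end{align*}
Summing these inequalities along a directed cycle through $S$ shows that $z$ is positive on some arc of the cycle.
The support of $z$ is the required set $Z$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:pair}]
Let $D$ consist of the arcs that lie on directed cycles of $H-Z$.
It contains at most $q$ strict arcs, and it contains every closed walk of $H-Z$.
If $D$ has a cut of capacity at most $5q$ from $u$ to $v$ or from $v$ to $u$, take that cut as $Z_{uv}$.

Otherwise, $D$ carries an integral flow of value $5q$ from $u$ to $v$ and another from $v$ to $u$, each within the capacities.
Their average $\varphi$ is a half-integral feasible circulation.
Round it to an integral feasible circulation $\psi$.
For each tie of $H$ on which $\psi$ vanishes, raise $\psi$ to one on both arcs.
The function $\psi$ is still a feasible circulation, and every tie $e$ now satisfies
\begin{align*}
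\psi[e]\ge\max\{1,\varphi[e]-1\}\ge\varphi[e]/2.
\end{align*}
On strict arcs we have $\psi\ge\varphi-1/2$, and $\varphi$ is positive on at most $q$ of them.

Let $U$ contain $u$ but not $v$.
The sum of $\varphi[e]$ over the pairs crossing $U$ is at least $5q$.
The corresponding sum for $\psi$ is therefore at least $5q/2-q/2=2q$, and so $\psi^+(U)\ge q\ge k$.
Hence $\psi$ dominates the sum of $k$ directed paths from $u$ to $v$.
Subtracting them leaves an integral flow of value $k$ from $v$ to $u$, which dominates the sum of $k$ directed paths from $v$ to $u$.
Pair the paths of the two families to obtain arc sets $Q_1,\dots,Q_k$.
Since $d(uv)\ge k$, the paradoxes $P(uv,Q_i)$ form a packing of length $k$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:failure}}

We adapt the known cylindrical obstruction for directed cycles through prescribed vertices; see~\cite{KKKK2013,KKKX2020}.
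Let $N=4r^2$.
The graph $L$ has the vertices $(i,j)$ with $i\in\mathbb Z_N$, $0\le j\le2r-1$, and $i+j$ even.
It has arcs from $(i,j)$ to $(i+1,j\pm1)$ whenever these vertices exist.
We call $j$ the \emph{height}.

Create two candidates $x^-$ and $x^+$ for each vertex $x$ of $L$.
Let $A$ consist of the arcs $(x^-,x^+)$ for all vertices $x$, and $(x^+,y^-)$ for all arcs $(x,y)$ of $L$.
Call $(x^-,x^+)$ \emph{special} if $x$ has height zero.
For $(u,v)\in A$, set $w^\succ_{uv}=1$, and also set $w^\sim_{uv}=1$ unless the arc is special.
All other weights are zero.
The relations of positive loss are $v\succ u$ for $(u,v)\in A$, and $u\sim v$ for special arcs $(u,v)$.
Each has loss one.

We first show that $\mu(W)=1$.
A directed cycle through a special arc gives a packing of length one.
Let $P$ be any member of a packing, and let $Q=\{(u,v)\in A:(v\succ u)\in P\}$.
Rank the strongly connected components of $(V,Q)$ in topological order.
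This ranking selects no strict relation of $P$, so it must tie the ends of a special arc.
Thus $Q$ contains a directed cycle that corresponds to a cycle of $L$ through height zero.

Two members of a packing are disjoint, so they would give two vertex-disjoint cycles of $L$ through height zero.
Traverse both cycles indefinitely, keeping their first coordinates equal.
The difference of their heights is even, is never zero, and changes by at most two in each step.
Its sign is therefore constant.
The higher cycle never reaches height zero, a contradiction.

Next, suppose that a ranking $\pi$ has loss less than $r$.
For each arc $(x^-,x^+)$ or $(x^+,y^-)$ on whose pair $\pi$ incurs a loss, delete $x$ from $L$.
Fewer than $r$ vertices are deleted.
For $0\le j<r$, the vertices of heights $2j$ and $2j+1$ form a directed cycle, and one of these $r$ disjoint cycles survives.
For $0\le s<r$, the vertices $(4rs+i,|i|)$ with $|i|\le2r-1$ form a directed path, and one of these $r$ disjoint paths survives.
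The surviving path meets the surviving cycle both before and after it reaches height zero.
We obtain a closed walk in $A$ through a special arc on which $\pi$ incurs no loss.
Along this walk, $\pi$ never decreases and increases at least once, which is impossible.
Hence $\delta(W)\ge r$. \qed

\section{Related work}\label{sec:related}

Cycle packings are a standard source of lower bounds in ranking.
Conitzer et al.~\cite{Conitzer2006} used them for the Kemeny problem.
Exact min--max relations for strict rankings hold for planar graphs~\cite{LucchesiYounger1978} and for the tournaments characterized by Chen et al.~\cite{Chen2020}.
For fractional packings, nearly linear bounds are known for directed cycles~\cite{Seymour1995} and for directed cycles through a prescribed set~\cite{Even1998}.
Our packings are integral, and the majority graph is arbitrary.

For integral packings of directed cycles, Hatzel et al.~\cite{Hatzel2024} replaced the bound of~\cite{RRST1996} with an elementary one, before the polynomial bound of~\cite{Campos2026}.
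We use these results only through $f_0$, so any improvement of $f_0$ carries over to Theorems~\ref{thm:ep} and~\ref{thm:duality}.
Two earlier results are closest to Theorem~\ref{thm:ep}.
Proposition~\ref{prop:half} gives a version in which each vertex may lie on two of the packed unicycles.
When the tie graph is a forest, the unicycles are the directed cycles of length at least three, whose Erd\H{o}s--P\'osa property follows from the work of Amiri et al.~\cite{Amiri2016}.
Neither gives disjoint unicycles when the tie graph is arbitrary.

Unicycle-free graphs are known in statistics as chain graphs~\cite{Lauritzen1996}.
Osipov et al.~\cite{Osipov2024} classified the parameterized complexity of deleting constraints of the forms $<$, $\le$, $=$, and $\ne$.
Bonsma and Lokshtanov~\cite{Bonsma2011} studied feedback sets in mixed graphs, where cycles of undirected edges must also be destroyed.
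These papers concern algorithms for finding a cover.

The tools in Section~\ref{sec:sparse} adapt known ideas.
Reed et al.~\cite{RRST1996} exploited the linkedness of a minimum transversal, and Chekuri and Ene~\cite{ChekuriEne2015} developed well-linked decompositions of directed graphs.
Kawarabayashi et al.~\cite{KKKX2020} used a doubling construction like that of Lemma~\ref{lem:walks} for odd walks.
The steps specific to ties are Claims~\ref{claim:orient}--\ref{claim:pair}.

\section{Concluding remarks}\label{sec:conclusion}

We showed that unicycles can be covered by polynomially many vertices or pairs in terms of their packing number.
For decisive \texttt{LOPT} instances with integer weights, this yields a Condorcet-type property that also applies within strongly connected components: an optimal solution overrules many majority decisions only when many paradoxes can be packed.

Two questions remain.
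First, we do not know whether the square in Theorem~\ref{thm:tiebreak} is necessary.
It enters only in Claim~\ref{claim:forest}.
Second, Theorem~\ref{thm:failure} uses pairs on which the tie and one strict relation share the maximum.
Our results do not decide whether $\delta$ is bounded by a function of $\mu$ when the only exceptions to decisiveness are pairs on which the two strict relations share the maximum.
That class contains the clique partitioning problem.

\appendix

\section{Proof of the cut-matching bound}\label{app:game}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Assign to each $x\in T$ a probability distribution $p_x$ on $T$, initially concentrated at $x$.
In round $j$, for every edge $xy\in M_j$, replace both $p_x$ and $p_y$ with their average.
The sum of the entropies of these distributions starts at zero and never exceeds $t\ell$.
We show that it grows by at least $t/5$ in each round.

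Fix $j$, write $U=U_j$, and consider the quantity
\begin{align*}
\sum_{x\in U}p_x(T\setminus U)+\sum_{y\notin U}p_y(U).
\end{align*}
It is initially zero.
Averaging along an edge that does not cross $U$ leaves it unchanged, and averaging along an edge that crosses $U$ raises it by at most one.
It is therefore at most $t/16$ just before round $j$.
At that time, for $xy\in M_j$ with $x\in U$, put $e_{xy}=(p_x(T\setminus U)+p_y(U))/2$.
Since $|M_j|\ge t/4$, the mean of $e_{xy}$ over $M_j$ is at most $1/8$.

Choose one of $x$ and $y$ uniformly at random, and draw a sample from its distribution.
The entropy gained by averaging along $xy$ is twice the mutual information between the choice and the sample.
Guessing $x$ exactly when the sample lies in $U$ fails with probability $e_{xy}$.
By Fano's inequality, the gain is at least $2(1-\eta(e_{xy}))$, where $\eta$ is the binary entropy function.
The function $\eta$ is concave, is increasing on $[0,1/2]$, and satisfies $\eta(1/8)<3/5$.
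The total gain in round $j$ is thus at least $2\cdot(t/4)\cdot(2/5)=t/5$, and $r\le5\ell$ follows.
\end{proof}

\end{document}
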